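\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diff}{\mathrm{d}}

\begin{document}
\title{Degree reduction and third-order risk in efficient estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The likelihood equations of an algebraic curved exponential family can be
reduced to degree two, by a Gr\"obner normal form, without loss of second-order
efficiency. We ask what the reduction costs in the $N^{-3}$ term of the mean
squared error, when the bias is kept equal to that of maximum likelihood. This
term is computed for the second-order efficient estimators of an arbitrary curved
exponential family. It shows that the parameter has no third-order efficient
estimator unless the model is flat. A finite calculation with commutators decides
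whether maximum likelihood can be improved locally, and for a generic model of
codimension at least two it can. The likelihood equations can then be written so
that their normal form dominates maximum likelihood on the whole model. For
one-parameter models third-order admissibility is settled completely.
\end{abstract}

\section{Introduction}

Kobayashi and Wynn \cite{kw} showed that the likelihood equations of an algebraic
curved exponential family may be replaced by equations of degree at most two in
the expectation parameter. The new equations are normal forms, in which a
Gr\"obner basis has been used to discard everything that is cubic in the
residual. Their solution differs from the maximum likelihood estimator (MLE) by a
cubic term. After bias correction this leaves no trace in the $N^{-1}$ and
$N^{-2}$ terms of the mean squared error, where $N$ is the sample size.

It is natural to ask what has been paid for the lower degree. The cubic term
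first affects the risk at order $N^{-3}$, and one might expect it simply to add
variance. We shall show that the cost can be negative. The normal form depends on
how the likelihood equations are written modulo the ideal of the model, and every
cubic term with regular coefficients can be obtained in this way. A main result
is that, for a generic model of codimension at least two, some choice gives an
estimator which has the same bias as the MLE, a smaller third-order risk almost
everywhere, and a larger one nowhere.

This needs a third-order theory for general curved exponential families, which
takes up most of the paper. We find that the $N^{-3}$ term contains a
\emph{derivative} of the cubic coefficient, multiplied by the statistical
curvature. So in a curved model no estimator is best, and the right question is
admissibility. Locally this is governed by a linear differential system for a
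prior density, whose solvability can be decided by computer algebra.

The second-order optimality of the MLE is due to Rao \cite{rao}, Ghosh and
Subramanyam \cite{gsub}, Efron \cite{efron} and Amari \cite{amari}. We count
orders as in \cite{amari,kw}, so that our third order is what some authors call
the fifth. The closest earlier results point in opposite directions. Ghosh and
Sinha \cite{gs82} gave an example of a curved exponential family in which the MLE
is not third-order efficient. Kano \cite{kano97,kano98} proved that it is
efficient at this order within a class of estimators having a specially chosen
bias correction. More recently, Hahn et al.\ \cite{hahn} showed that the choice
among asymptotically linear bias corrections has no effect at order $N^{-2}$. Our
formula allows all smooth corrections and shows how the choice matters at the
next order. We know of no earlier general criterion for the MLE to be dominated at
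this order, and of no third-order study of the reduced equations.

Three tools are borrowed. The variance is expanded by Bhattacharyya's projection
\cite{bhat}. An underdetermined differential operator is inverted by passing to
its adjoint, as in Gromov \cite[Section 2.3.8]{gromov}. The integral test for one
parameter follows the pattern of Brown \cite{brown} and Ghosh and Sinha
\cite{gs81}, where the improvement comes from changing the bias.

Section 2 fixes the setting. Section 3 gives the third-order theory and Section 4
applies it to the reduced equations. Section 5 treats one-parameter models and
Section 6 works some examples. Two proofs are placed in appendices.

\section{Statistical manifolds and risk of estimators}

\subsection{Exponential family and estimators}

Let $\exp(x\cdot\theta-\psi(\theta))\,\diff P_0(x)$ be a regular minimal
exponential family on $\R^d$. Put $\eta=\nabla\psi$, $\Sigma=\nabla^2\psi$ and
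$S=\nabla^3\psi$, so that $\diff\eta=\Sigma\,\diff\theta$ and
$\diff\Sigma=S(\cdot,\cdot,\diff\theta)$. We write $X$ for the mean of $N$
independent observations.

Vectors in $\theta$-space have the inner product
$\langle\xi,\zeta\rangle=\xi\cdot\Sigma\zeta$, and a vector $v$ in $\eta$-space
has $|v|^2=v\cdot\Sigma^{-1}v$. The symbol $D$ denotes differentiation with
respect to $\eta$. Thus $DF$ is a $\theta$-vector. Inner products and traces of
the tensors $D^kF$ are formed with $\Sigma$, and
$\tr D^2F=\Sigma_{ij}\,\partial^2F/\partial\eta_i\partial\eta_j$.

The model $\V$ is a connected analytic submanifold of dimension $p\ge1$ and
codimension $q=d-p\ge 1$, with local coordinates $u^a$. We write
$\theta_a,\theta_{ab},\eta_a,\dots$ for derivatives in $u$ and sum over repeated
indices. The normal space is
\[
\Nor_u=\{A:\langle A,\theta_a\rangle=0\ \text{for all }a\}
      =\{A:A\cdot\eta_a=0\ \text{for all }a\}.
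\]
For $X$ near $\V$ the MLE $\hat u$ and the residual $v$ are determined by
\[
X=\eta(\hat u)+v,\qquad v\in\Sigma\Nor_{\hat u}.
\]
The quantity to be estimated is an analytic function $f$ on $\V$ whose
differential is nowhere zero, for example a coordinate.

Fix smooth functions $b_1,b_2$ on $\V$ and take as reference
\[
T^0=f(\hat u)+N^{-1}b_1(\hat u)+N^{-2}b_2(\hat u).
\]
This covers both the uncorrected and the bias-corrected MLE. A \emph{competitor}
is an estimator $T=t_0(X)+N^{-1}t_1(X)+N^{-2}t_2(X)$, with the $t_j$ smooth near
$\V$, which satisfies two conditions.
\begin{itemize}
\item[(E1)] $t_0=f(\hat u)+\frac16C(\hat u)[v,v,v]+O(|v|^4)$, where
$C(u)\in\mathrm{Sym}^3\Nor_u$.
\item[(E2)] $E_uT-E_uT^0=O(N^{-3})$ for every $u$.
\end{itemize}
Condition (E1) is second-order efficiency. Indeed the conditions
$g_{a\kappa}=0$ and $\Gamma^{(m)}_{\kappa\lambda,a}=0$ of \cite{amari,kw} say that
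the estimating submanifolds have second-order contact with the flat ones of the
MLE. Condition (E2) excludes gains by shrinkage.

As usual, moments are understood in the truncated sense: outside a small
neighbourhood of the true $\eta$ the $t_j$ are replaced by bounded functions. The
choice of these changes the moments by exponentially small amounts only. The
\emph{third-order excess risk} of $T$ is
\[
\Delta(u)=\lim_{N\to\infty}N^3\{E_u(T-f(u))^2-E_u(T^0-f(u))^2\}.
\]
We say that $T$ \emph{dominates} the MLE if $\Delta\le0$ on $\V$ and
$\Delta\not\equiv0$. The MLE is \emph{admissible} if no competitor dominates it.

\subsection{Differential geometrical entities}

Let $\perp$ denote orthogonal projection on $\Nor_u$. The following are tensors
on $\V$, apart from the connections.
\begin{itemize}
\item Fisher metric $g_{ab}=\langle\theta_a,\theta_b\rangle$, with inverse
$g^{ab}$ and Riemannian divergence $\dv$. Gradient $f^a=g^{ab}f_b$.
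\item Connections $\Gamma^{(e)c}_{ab}=g^{cd}\,\theta_{ab}\cdot\eta_d$ and
$\Gamma^{(m)c}_{ab}=g^{cd}\,\eta_{ab}\cdot\theta_d$.
\item m-Hessian $m_{ab}=f_{ab}-\Gamma^{(m)c}_{ab}f_c$.
\item e-curvature $H_{ab}=\theta_{ab}^\perp$ and its derivative
\[
K_{abc}=\theta_{abc}^\perp-\Gamma^{(e)d}_{ab}H_{dc}
-\Gamma^{(e)d}_{ac}H_{db}-\Gamma^{(e)d}_{bc}H_{da}.
\]
\item The map $B$ from normal to tangent vectors,
$(BA)^c=g^{ca}\langle H_{ab},A\rangle f^b$.
\item The normal field $W=g^{ac}g^{bd}m_{ab}H_{cd}+f^ag^{bc}K_{abc}$.
\end{itemize}
The operator which controls the theory acts on normal fields $A$ by
\begin{equation}\label{eq:L}
L(A)=2\dv(BA)-\langle W,A\rangle .
\end{equation}

\subsection{Asymptotic expansion of the variance}

It is convenient to express the variance through the mean function on the
\emph{full} family. The next lemma is proved in Appendix A.

\begin{lemma}\label{lem:var}
Let $T=t_0+N^{-1}t_1+N^{-2}t_2$ with smooth $t_j$, and put $F(\eta)=E_\eta T$.
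Then $F=F_0+N^{-1}F_1+N^{-2}F_2+O(N^{-3})$, where $F_0=t_0$,
$F_1=t_1+\frac12\tr D^2t_0$, and $F_2-t_2$ depends only on $t_0$ and $t_1$. The
expansion may be differentiated three times. Moreover
\[
\mathrm{Var}_\eta T=\frac{|DF|^2}{N}+\frac{|D^2F|^2}{2N^2}
+\frac{|D^3F|^2}{6N^3}+\frac{Q(D^2F)}{N^3}+O(N^{-4}),
\]
where $Q$ is a quadratic form depending only on the family and on $\eta$.
\end{lemma}

For a competitor, (E1) and (E2) therefore force $t_1=b_1$ on $\V$. So
\begin{equation}\label{eq:A}
A=\tfrac12\tr C+D\{t_1-b_1(\hat u)\}
\end{equation}
is a normal field along $\V$. All smooth pairs $(A,C)$ occur, because $t_2$ can
always be chosen to secure (E2).

The estimators of \cite{kw} are of a special kind. An estimator
$\tilde u=\hat u+O(|v|^3)$, not depending on $N$, is corrected by functions of
itself:
\[
T=f(\tilde u)+N^{-1}b_1(\tilde u)+N^{-2}\tilde b_2(\tilde u),
\]
with $\tilde b_2$ determined by (E2). We call such a competitor \emph{plain}. It
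has $A=\frac12\tr C$. Given a normal field $A$, let $T_A$ denote a plain
competitor with
\begin{equation}\label{eq:TA}
f(\tilde u)=f(\hat u)+\frac{(A\cdot v)\,|v|^2}{q+2}+O(|v|^4).
\end{equation}
It is obtained by moving $\hat u$ along the gradient of $f$. In an orthonormal
basis of $\Nor_u$ its cubic coefficient is
$C_{\kappa\lambda\mu}=\frac{2}{q+2}(A_\kappa\delta_{\lambda\mu}
+A_\lambda\delta_{\kappa\mu}+A_\mu\delta_{\kappa\lambda})$. Hence $\tr C=2A$, in
agreement with (\ref{eq:A}), and $\frac16|C|^2=\frac{2}{q+2}|A|^2$.

\section{Third-order risk of second-order efficient estimators}

\subsection{The risk formula}

\begin{theorem}\label{thm:risk}
Every competitor has
\begin{equation}\label{eq:risk}
\Delta=|A|^2+\tfrac16|C|^2+L(A).
\end{equation}
In particular $T_A$ has $\Delta=c_q|A|^2+L(A)$, where $c_q=(q+4)/(q+2)$.
\end{theorem}

\begin{proof}
Let $F_j$ be the coefficients in Lemma \ref{lem:var} for $T^0$, and $F_j+Z_j$
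those for $T$. Along $\V$ all three $Z_j$ vanish, so their differentials are
normal. Also $DZ_0=0$, $D^2Z_0=0$, $D^3Z_0=C$ and $DZ_1=A$ there. The squared
biases of $T$ and $T^0$ differ by $O(N^{-4})$.

The function $F_0=f(\hat u)$ is constant on each flat fibre
$\eta(u)+\Sigma\Nor_u$. Thus $DF_0$ is tangent, while $D^2F_0$ and $D^3F_0$ vanish
when all their arguments lie in $\Sigma\Nor_u$. Lemma \ref{lem:var} now gives
\begin{equation}\label{eq:step1}
\Delta=|A|^2+\tfrac16|C|^2+2\langle DF_1,A\rangle+\langle D^2F_0,D^2Z_1\rangle .
\end{equation}

To evaluate the last two terms at a given point, choose coordinates in which
$g_{ab}=\delta_{ab}$ and $\Gamma^{(e)}=0$ at that point. Put
\[
h_{ab}=\langle\theta_{ab},A\rangle,\quad
k_{abc}=\langle\theta_{abc},A\rangle,\quad
\sigma_{ab}=S(\theta_a,\theta_b,A),\quad
S_{abc}=S(\theta_a,\theta_b,\theta_c).
\]
At the point, $\theta_{ab}$ is normal, $\partial_cg_{ab}=S_{abc}$,
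$m_{cd}=f_{cd}-f_aS_{acd}$ and $A\cdot\eta_{cd}=h_{cd}+\sigma_{cd}$.

Let $\ell=\theta(u)\cdot X-\psi(\theta(u))$, and let $(J^{ab})$ be the inverse of
$(-\ell_{ab})$ at $\hat u$. Differentiating $\ell_a(\hat u,X)=0$ twice gives
$D\hat u^a=J^{ab}\theta_b$ and
\begin{equation}\label{eq:D2}
\begin{split}
D^2F_0={}&f_aJ^{ab}(\theta_{bc}\otimes D\hat u^c+D\hat u^c\otimes\theta_{bc})\\
&+(f_{cd}+f_aJ^{ab}\ell_{bcd})\,D\hat u^c\otimes D\hat u^d .
\end{split}
\end{equation}
On the line $X=\eta+s\Sigma A$ the MLE is constant and, up to $O(s^2)$,
\[
J^{ab}=\delta_{ab}+sh_{ab},\qquad \ell_{bcd}=-S_{bcd}+sk_{bcd},\qquad
\Sigma(X)=\Sigma+sS(\cdot,\cdot,A).
\]
The term $2\langle DF_1,A\rangle$ is the derivative of $\tr D^2F_0$ along this
line at $s=0$. By (\ref{eq:D2}),
\[
2\langle DF_1,A\rangle=2f_aS(\theta_{ac},\theta_c,A)
+f_a(k_{acc}-h_{ab}S_{bcc})+m_{cd}(2h_{cd}+\sigma_{cd}).
\]

Next, for $n\in\Sigma\Nor_u$, formula (\ref{eq:D2}) gives
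$D^2F_0[\eta_c,\eta_d]=m_{cd}$ and $D^2F_0[\eta_c,n]=f_a\theta_{ac}\cdot n$.
Differentiating $Z_1=0$ and $DZ_1=A$ along $\V$ gives
$D^2Z_1[\eta_c,\eta_d]=-A\cdot\eta_{cd}$ and
$D^2Z_1[\eta_c,n]=\partial_cA\cdot n$. Therefore
\[
\langle D^2F_0,D^2Z_1\rangle=-m_{cd}(h_{cd}+\sigma_{cd})
+2f_a\langle\theta_{ac},\partial_cA\rangle .
\]
Since
\begin{equation}\label{eq:dh}
\partial_ch_{ac}=k_{acc}+\langle\theta_{ac},\partial_cA\rangle
+S(\theta_{ac},\theta_c,A),
\end{equation}
the last two terms of (\ref{eq:step1}) add up to
\[
2f_a\partial_ch_{ac}-f_ak_{acc}-f_ah_{ab}S_{bcc}+m_{cd}h_{cd}.
\]
Finally $\partial_cg^{ab}=-S_{abc}$, $\partial_cf^b=m_{bc}$ and
$\partial_c\log\sqrt{\det g}=\frac12S_{bbc}$, so that
\[
\dv(BA)=f_a\partial_ch_{ac}-\tfrac12f_ah_{ab}S_{bcc}+m_{cd}h_{cd}.
\]
As $\langle W,A\rangle=m_{cd}h_{cd}+f_ak_{acc}$, the sum is $L(A)$. \qed
\end{proof}

A rule of bias correction which forces $A=0$ leaves $\Delta=\frac16|C|^2\ge0$, and
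makes the MLE optimal. This shows how a positive result such as Kano's can
coexist with what follows. The usual correction, by a function of the estimate,
does not force $A=0$.

\subsection{Third-order efficiency}

Call a competitor \emph{third-order efficient} if it minimizes $\Delta(u)$, among
all competitors, for every $u$.

\begin{theorem}\label{thm:none}
If $B\equiv0$, then $W\equiv0$ and the MLE is third-order efficient. If $B\ne0$ at
some point $u_0$, then $\Delta(u_0)$ is unbounded below, even over plain
competitors, and no third-order efficient estimator exists. Hence all coordinates
of a parameter $u$ have third-order efficient estimators if and only if $\V$ is an
open part of an affine subspace of $\theta$-space.
\end{theorem}

\begin{proof}
Suppose $B\equiv0$, and use the coordinates of the last proof. Then
$f_a\theta_{ac}=0$ at the point, so (\ref{eq:dh}) gives
$f_a\partial_ch_{ac}=f_ak_{acc}$. Differentiating $h_{ac}f^a\equiv0$ gives
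$f_ak_{acc}+m_{ac}h_{ac}=0$, that is $\langle W,A\rangle=0$. So $L=0$ and
$\Delta\ge0$.

Suppose instead that $BA_0\ne0$ at $u_0$, and take $A=\phi A_0$ with
$\phi(u_0)=0$. For $T_A$, the value $\Delta(u_0)$ is twice the derivative of
$\phi$ along $BA_0$, which is arbitrary. Lastly, $B$ vanishes for all the
coordinates exactly when $H\equiv0$, that is when the span of the $\theta_a$ is
constant. \qed
\end{proof}

\subsection{Improvement of the MLE, explicit version}

A gain at one point may be paid for at others. The derivative in (\ref{eq:L}),
which causes this, disappears if $A$ is orthogonal to the curvature. Let
$\beta$ be the component of $f^ag^{bc}\theta_{abc}$ orthogonal to the osculating
space $\mathrm{span}(\theta_a,\theta_{ab})$. It is analytic on the dense open set
where this space has its largest dimension.

\begin{theorem}\label{thm:beta}
On that set, the estimator $T_A$ with $A=\beta/(2c_q)$ has
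\[
\Delta=-\frac{q+2}{4(q+4)}\,|\beta|^2 .
\]
If this is done for each coordinate $f=u^a$, with corresponding fields $\beta^a$,
then the $N^{-3}$ term of the mean squared error matrix decreases by the positive
semidefinite matrix $\frac{q+2}{4(q+4)}\langle\beta^a,\beta^b\rangle$.
\end{theorem}

\begin{proof}
For $A=\rho\beta$, with any smooth function $\rho$, we have
$\langle H_{ab},A\rangle=0$. Thus $L(A)=-\rho|\beta|^2$ and
$\Delta=(c_q\rho^2-\rho)|\beta|^2$. Take $\rho=1/(2c_q)$. The matrix statement
follows by applying this to linear combinations of the $u^a$, since $\beta$ is
linear in $f$. \qed
\end{proof}

The field $\beta$ has a Bayesian meaning. The expansion of a posterior mean about
the MLE \cite{johnson} contains the third derivative of the log likelihood, and
$\beta$ represents a part of that term which no choice of prior can offset.

\subsection{Improvement of the MLE, general version}

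An improvement may exist even when $\beta=0$. For a normal field $A$ define a
first-order operator on functions by
\[
P_A\pi=2(BA)^c\,\partial_c\pi+\langle W,A\rangle\pi .
\]
With respect to the Riemannian volume,
\begin{equation}\label{eq:adj}
\int\pi\,L(\chi A)=-\int\chi\,P_A\pi
\end{equation}
whenever $\chi A$ has compact support. Let $A_1,\dots,A_d$ be the normal
projections of the standard basis vectors, and put $P_i=P_{A_i}$. A positive
solution of
\begin{equation}\label{eq:prior}
P_1\pi=\dots=P_d\pi=0
\end{equation}
is a prior density under which the linear term of (\ref{eq:risk}) averages to
zero.

Let $\mathcal K$ be the field of fractions of the analytic functions on $\V$. Let
$\mathfrak L$ be the $\mathcal K$-linear span of the $P_i$ and their iterated
commutators. It is closed under commutators and lies in the space of operators of
order at most one, which has dimension $p+1$. So it is found after at most $p$
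rounds of commutators.

\begin{theorem}\label{thm:alt}
\begin{itemize}
\item[(a)] If $1\notin\mathfrak L$, each point of a dense open subset of $\V$ has
a neighbourhood $O$ on which (\ref{eq:prior}) has a positive solution. No
competitor whose field $A$ has compact support in $O$ dominates the MLE.
\item[(b)] If $1\in\mathfrak L$, every non-empty open set contains the compact
support of a field $A$ for which $T_A$ dominates the MLE. There is also a $T_A$
with $\Delta\le0$ on all of $\V$ and $\Delta<0$ on a dense open subset.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Here $\mathfrak L$ contains no non-zero operator of order zero. So the vector
fields which are the first-order parts of a basis of $\mathfrak L$ are
independent on a dense open set, and they are involutive. By the theorem of
Frobenius we may choose local coordinates, and change the basis locally, so that
it becomes $\partial_j+w_j$, $j=1,\dots,k$. The commutators
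$\partial_iw_j-\partial_jw_i$ have order zero and lie in the span of this basis,
so they vanish. Thus locally $w_j=\partial_j\phi$ for some $\phi$, and
$\pi=e^{-\phi}$ solves (\ref{eq:prior}).

If $A$ has compact support in $O$, then (\ref{eq:adj}) gives $\int_O\pi L(A)=0$.
So $\Delta\le0$ forces $A=0$ by (\ref{eq:risk}), and then $C=0$ and $\Delta=0$.

(b) We have $1=\sum_iR_iP_i$, where the $R_i$ are differential operators with
coefficients in $\mathcal K$, of order at most $r$ for some $r\ge1$. Their
coefficients are analytic outside a closed nowhere dense set $\Xi$. Take formal
adjoints and use (\ref{eq:adj}). The operator
$\mathcal A\chi=\sum_i(R_i^*\chi)A_i$ then satisfies
\begin{equation}\label{eq:inv}
L(\mathcal A\chi)=-\chi
\end{equation}
outside $\Xi$. For $A=\epsilon\mathcal A\chi$ the estimator $T_A$ has
$\Delta=c_q\epsilon^2|\mathcal A\chi|^2-\epsilon\chi$. Hence
\begin{equation}\label{eq:gain}
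|\mathcal A\chi|^2\le\mathrm{const}\cdot\chi
\quad\Longrightarrow\quad
\Delta\le-\epsilon\chi/2\ \text{ for small }\epsilon>0 .
\end{equation}
The hypothesis holds for $\chi=\rho^{2r}$, where $\rho\ge0$ is any smooth function
with compact support disjoint from $\Xi$. This proves the first assertion.

For the second, take countably many such fields $A^{(j)}$, so that the sets on
which their excess risks are negative cover $\V\setminus\Xi$. Choose
$\lambda_j>0$ with $\sum\lambda_j\le1$, so small that
$A=\sum\lambda_jA^{(j)}$ converges with all its derivatives. Since
$c_q|A|^2+L(A)$ is convex in $A$ and zero at $A=0$, the field $A$ has the required
property. \qed
\end{proof}

If $\beta\not\equiv0$ we are in case (b), as is seen by taking $\rho$ small and of
small support in the proof of Theorem \ref{thm:beta}. In general
(\ref{eq:prior}) consists of $q$ equations for one function, and the codimension
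decides which case is typical.

\begin{theorem}\label{thm:generic}
(i) If $q=1$, case (a) holds.

(ii) Let $q\ge2$, and let $(u,y)\in\R^p\times\R^q$ be analytic coordinates on a
connected open part of the full family, with $f=u^1$. There are an integer $r$ and
a non-zero analytic function $\Psi$ of $u$ and the derivatives of $y(u)$ of orders
$0,\dots,r$, with the following property. Every model $y=y(u)$ on which $\Psi$
does not vanish identically is in case (b).
\end{theorem}

\begin{proof}
(i) The space $\mathfrak L$ is spanned by a single operator $P_A$. If it has order
zero then $B\equiv0$, and $P_A=0$ by Theorem \ref{thm:none}. Part (ii) is a count
of Taylor coefficients, given in Appendix B. \qed
\end{proof}

\section{Algebraic estimators and reduction of the degree}

We now assume two algebraic conditions.
\begin{itemize}
\item[(A1)] In the coordinates $\eta$, the model is an open subset of the
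non-singular real points of an irreducible variety with ideal
$I\subset\R[\eta]$. Both $\Sigma$ and $f$ are rational functions of $\eta$ without
poles on $\V$.
\item[(A2)] There are polynomial vectors $e_1(\eta),\dots,e_p(\eta)$ which form a
basis of $\mathrm{span}(\theta_a)$ at every point of $\V$.
\end{itemize}
The matrix $\Sigma$ is rational for multinomial, Poisson and Gaussian families.
Condition (A2) is the assumption under which the reduced equations are defined in
\cite{kw}.

A function on $\V$ is called \emph{regular} if it is a quotient of polynomials
whose denominator has no zero on $\V$. It suffices to have such a representation
near each point, since finitely many fractions $\phi_i/\mu_i$ combine to
$\sum\phi_i\mu_i/\sum\mu_i^2$.

\subsection{The cubic term of a normal form}

The likelihood equations are $(X-\eta)\cdot e_j(\eta)=0$, $\eta\in\V$. Let
$\mathcal I_3$ be the cube of the ideal generated by the $X_i-\eta_i$. Let $r_j$
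be the normal form of $(X-\eta)\cdot e_j$ modulo $\mathcal I_3$, for a
lexicographic order in which the $\eta_i$ exceed the $X_i$. By
\cite[Theorem 4]{kw}, $r_j$ has degree at most two in $\eta$. The \emph{reduced
estimator} $\tilde\eta$ is the solution of $r_1=\dots=r_p=0$ on $\V$ nearest to
$X$. Write $\hat\eta=\eta(\hat u)$.

\begin{proposition}\label{prop:nf}
For $X$ near $\V$ the reduced estimator is an analytic function of $X$, and
$\tilde\eta=\hat\eta+c(v)+O(|v|^4)$. Here $c$ is the cubic form, with values
tangent to $\V$, given by
\begin{equation}\label{eq:cubic}
e_j\cdot c(v)=-\tfrac12\,v\cdot D^2e_j[v,v],\qquad j=1,\dots,p .
\end{equation}
\end{proposition}

\begin{proof}
Put $x=X-\eta$. A polynomial in $\mathcal I_3$ of degree at most two in $\eta$ is
zero, as is seen by expanding it in $x$ over $\R[X]$. So $r_j$ is the Taylor
polynomial of degree two about $\eta=X$, namely
\[
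r_j=x\cdot\{e_j(X)-De_j(X)[x]\}
=x\cdot e_j(\eta)-\tfrac12\,x\cdot D^2e_j(\eta)[x,x]+O(|x|^4).
\]
At $x=0$ the Jacobian with respect to $u$ is the non-singular matrix
$(-e_j\cdot\eta_a)$. At $\eta=\hat\eta$ we have $x=v$ and $v\cdot e_j=0$. The
implicit function theorem gives the result. \qed
\end{proof}

With Theorem \ref{thm:risk} this gives the cost of any particular reduction. But
(\ref{eq:cubic}) involves derivatives of $e_j$ in directions leaving the model,
on which the likelihood equations themselves do not depend.

\begin{theorem}\label{thm:any}
Let $c$ be any cubic form on the spaces $\Sigma\Nor_u$, with tangent values and
regular coefficients. There are a polynomial $\mu$ without zeros on $\V$, and
vectors $w_j$ with entries in $I^2$, such that the reduced estimator formed from
\[
e_j^*=\mu^2e_j+w_j,\qquad j=1,\dots,p,
\]
has cubic term $c$. On $\V$ the $e_j^*$ and the $e_j$ give equivalent likelihood
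equations.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the set of cubic forms $v\cdot D^2w[v,v]$ on the spaces
$\Sigma\Nor_u$, where $w$ has entries in $I^2$. It is an $\R[\eta]$-module,
because $w$ and $Dw$ vanish on $\V$. It contains
$(D\varphi\cdot v)(D\varphi'\cdot v)v_i$ for all $\varphi,\varphi'\in I$ and all
$i$.

Let $\gamma$ be a cubic form with regular coefficients. At any point of $\V$, by
non-singularity, some $q$ of the linear forms $D\varphi\cdot v$ are coordinates on
$\Sigma\Nor_u$. By Cramer's rule there is a polynomial $\mu$, non-zero at that
point, with $\mu\gamma\in\mathcal C$. So the ideal
$\{\mu:\mu\gamma\in\mathcal C\}$ has no common zero on $\V$, and the sum of the
squares of its generators has no zero on $\V$.

Taking a product, choose one $\mu$ without zeros on $\V$ which multiplies into
$\mathcal C$ each of the finitely many forms
\[
\gamma_j=2e_j\cdot c(v)+v\cdot D^2e_j[v,v],\qquad v_i\,(v\cdot De_j[v]).
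\]
Since $v\cdot e_j=0$, equation (\ref{eq:cubic}) for the vectors $e_j^*$ reads
\begin{equation}\label{eq:w}
v\cdot D^2w_j[v,v]=-\mu^2\gamma_j-4\mu\,(D\mu\cdot v)(v\cdot De_j[v]).
\end{equation}
The right-hand side lies in $\mathcal C$, so the $w_j$ exist. \qed
\end{proof}

\subsection{Reduced estimators which dominate the MLE}

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $1\in\mathfrak L$. The likelihood equations can be written
so that their normal forms, of degree at most two in $\eta$, define a plain
competitor with $\Delta\le0$ on all of $\V$ and $\Delta<0$ outside a proper
algebraic subset.
\end{theorem}

\begin{proof}
Use $p$ of the $\eta_i$ as coordinates outside a proper algebraic subset. Since
$\theta_a=\Sigma^{-1}\eta_a$, all the entities of Section 2.2 are rational, and so
are the $P_i$. Linear dependence is not affected by extending the field.
Therefore the operator $\mathcal A$ in (\ref{eq:inv}) can be taken with rational
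coefficients.

Choose a polynomial $\delta\notin I$ such that the ring $\mathcal Q$, generated
over $\R[\eta]/I$ by $1/\delta$ and $1/(1+\eta\cdot\eta)$, contains these
coefficients and the entries of $\Sigma$, and is closed under the $\partial_a$.
Put
\[
\rho=\frac{\delta^2}{(1+\eta\cdot\eta)^{1+\deg\delta}} .
\]
For every $\phi\in\mathcal Q$, comparison of degrees shows that $\rho^n\phi$ is
regular and bounded on $\V$ for all large $n$. Since $\rho$ is a unit of
$\mathcal Q$,
\[
\mathcal A\rho^n=\rho^n\sum_{j=0}^rn^jY_j ,
\]
where the vectors $Y_j$ have entries in $\mathcal Q$ and do not depend on $n$.
Hence, for large $n$, the field $\mathcal A\rho^n$ is regular and
$|\mathcal A\rho^n|^2\le\mathrm{const}\cdot\rho^n$. Equation (\ref{eq:inv})
extends to all of $\V$ by continuity. By (\ref{eq:gain}), the regular field
$A=\epsilon\mathcal A\rho^n$ gives $\Delta\le-\epsilon\rho^n/2$ for small
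$\epsilon$.

It remains to apply Theorem \ref{thm:any} to
\begin{equation}\label{eq:cA}
c(v)=\frac{(A\cdot v)\,|v|^2}{q+2}\cdot\frac{f^a\eta_a}{f^bf_b}.
\end{equation}
The resulting reduced estimator satisfies (\ref{eq:TA}). \qed
\end{proof}

The bias corrections are functions of the estimate, so no further equations have
to be solved. Theorem \ref{thm:any} also allows the coordinates of a regular
parameter $u$ to receive separate cubic terms. Thus all coordinates which are in
case (b) can be improved by one system of equations.

\subsection{Summary of estimator construction}

\noindent{\bf Input}: $\Sigma(\eta)$, generators of $I$, the vectors $e_j$ and the
function $f$.
\begin{itemize}
\item[] Step 1. Compute $B$, $W$ and the operators $P_i$.
\item[] Step 2. Adjoin commutators until the span is stable. If it does not
contain $1$, stop: case (a) of Theorem \ref{thm:alt} holds.
\item[] Step 3. Write $1=\sum R_iP_i$ and put $A=\epsilon\mathcal A\rho^n$.
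\item[] Step 4. With $c$ given by (\ref{eq:cA}), solve (\ref{eq:w}) for the $w_j$.
\item[] Step 5. Reduce $(X-\eta)\cdot(\mu^2e_j+w_j)$ modulo $\mathcal I_3$.
\end{itemize}
\noindent{\bf Output}: $p$ equations of degree at most two in $\eta$ whose
solution on $\V$, with its bias matched, dominates the MLE.

\section{One-parameter models}

When $p=1$ the global problem can also be solved in case (a). Since $f$ is
strictly monotone, the model is an interval. Parametrize it by Fisher arc length
$s\in(s_-,s_+)$ and put $e=\theta'$. Let $k$ be the dimension of the affine span
of the curve $\theta(s)$.

If $k=2$, let $\nu$ be a unit normal field parallel to that plane. Then
$\gamma=\langle\theta'',\nu\rangle$ is the statistical curvature of \cite{efron},
with a sign. Put
\[
\omega=f'\gamma,\qquad \tau=S(e,e,e),\qquad \sigma=S(\nu,\nu,e),\qquad
\pi=|\omega|^{-1/2}\exp\Big\{\tfrac14\int(\sigma-\tau)\,\diff s\Big\}.
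\]

\begin{theorem}\label{thm:one}
(i) If $k=1$, the MLE is third-order efficient.

(ii) If $k=2$, the MLE is admissible if and only if
$\int\diff s/(\pi\omega^2)$ diverges at both $s_-$ and $s_+$.

(iii) If $k\ge3$, case (b) of Theorem \ref{thm:alt} holds and the MLE is not
admissible.
\end{theorem}

\begin{proof}
Part (i) is contained in Theorem \ref{thm:none}. If $k\ge3$, analyticity shows
that $\theta',\theta'',\theta'''$ are independent somewhere. Then
$\beta\not\equiv0$, which gives (iii).

Let $k=2$. Differentiating $\langle e,e\rangle=\langle\nu,\nu\rangle=1$ gives
$\theta''=\gamma\nu-\frac12\tau e$ and $\langle\nu',\nu\rangle=-\frac12\sigma$.
Hence $\Gamma^{(e)}=-\frac12\tau$, $\Gamma^{(m)}=\frac12\tau$ and
$\langle\theta''',\nu\rangle=\gamma'-\frac12(\sigma+\tau)\gamma$. Substitution
gives $W=\{\omega'+\frac12(\tau-\sigma)\omega\}\nu$.

Only $a=\langle A,\nu\rangle$ enters $L(A)$. Put $z=\pi\omega a$. Where
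$\omega\ne0$ we have
\[
\pi L(A)=\pi\{2(\omega a)'-\langle W,\nu\rangle a\}=2z' .
\]
So $\Delta\le0$ implies $2z'\le-z^2/(\pi\omega^2)$. Suppose that $z(s_0)>0$, and
let $s_1$ be the left end of the largest interval about $s_0$ on which
$\omega\neq0$. On $(s_1,s_0)$ we have $z>0$ and $(1/z)'\ge1/(2\pi\omega^2)$.
Therefore
\[
\int_{s_1}^{s_0}\frac{\diff s}{\pi\omega^2}\le\frac{2}{z(s_0)}<\infty .
\]
Near a zero of $\omega$ the integrand is of order $|\omega|^{-3/2}$, which is not
integrable. So $s_1=s_-$ and the integral converges at $s_-$. In the same way
$z(s_0)<0$ implies convergence at $s_+$. If the integral diverges at both ends, we
conclude that $a=0$. Then $L(A)=0$, $\Delta\geq0$, and the MLE is admissible.

Conversely, suppose the integral converges at $s_-$, the other end being similar.
Then $\omega$ has no zero on some interval $(s_-,s_0]$. Put
$t(s)=\int_s^{s_0}\diff s/(\pi\omega^2)$, which is bounded there. Take
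$z=\epsilon\exp(-1/t)$ for $s<s_0$ and $z=0$ otherwise. The field
$A=z\nu/(\pi\omega)$ is smooth, and for $s<s_0$ the estimator $T_A$ has
\[
\pi^2\omega^2\Delta=c_qz^2-2z/t^2 .
\]
This is negative for small $\epsilon$, while $\Delta=0$ for $s\ge s_0$. \qed
\end{proof}

\section{Examples}

\subsection{Example: periodic Gaussian model}

This is the first example of \cite{kw}. It has $d=3$, $p=1$, $q=2$, and we take
$f=a$.
\begin{itemize}
\item[\textbullet] Statistical model: a centred normal vector in $\R^4$ whose
covariance is the circulant matrix with first row $(1,a,a^2,a)$, where $|a|<1$.
\item[\textbullet] Sufficient statistic: the mean squares in the three common
eigenspaces of these matrices, which have dimensions $1,2,1$. Then
\[
\eta=\big((1+a)^2,\;1-a^2,\;(1-a)^2\big),\qquad
\theta=-\Big(\frac1{2\eta_1},\frac1{\eta_2},\frac1{2\eta_3}\Big).
\]
\item[\textbullet] Metric: $\Sigma=\mathrm{diag}(2\eta_1^2,\eta_2^2,2\eta_3^2)$
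and $g=4(1+2a^2)/(1-a^2)^2$.
\item[\textbullet] A vector orthogonal to $\theta'$ and $\theta''$:
\[
\zeta=\Big(\frac{3a-1}{1+a},\;6,\;-\frac{1+3a}{1-a}\Big).
\]
It has $\langle\zeta,\theta'''\rangle=96a/(1-a^2)^2$ and $|\zeta|^2=8\kappa$,
where $\kappa=9a^4-10a^2+5>0$.
\item[\textbullet] The field of Theorem \ref{thm:beta}:
\[
\beta=\frac{\langle\zeta,\theta'''\rangle}{g^2|\zeta|^2}\,\zeta
=\frac{3a(1-a^2)^2}{4(1+2a^2)^2\kappa}\,\zeta .
\]
\item[\textbullet] An improved estimator, with $\beta$ evaluated at $\hat a$:
\[
\tilde a=\hat a+\tfrac1{12}(\beta\cdot v)\,|v|^2 .
\]
\item[\textbullet] Its excess risk after matching the bias:
\[
\Delta=-\frac{3a^2(1-a^2)^4}{4(1+2a^2)^4(9a^4-10a^2+5)} .
\]
\end{itemize}
This is negative for every $a\ne0$. As $\beta$ is regular, Theorem \ref{thm:any}
gives a reduced equation with the same excess risk.

\subsection{Example: two circles}

Here $\beta=0$ and a commutator is needed.
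\begin{itemize}
\item[\textbullet] Statistical model: a normal vector with identity covariance and
mean $(\cos u^1,\sin u^1,\cos u^2,\sin u^2)$. We restrict $u$ to a connected open
set on which $f_1f_2\ne0$.
\item[\textbullet] Entities: $g_{ab}=\delta_{ab}$, $K=0$ and $H_{12}=0$, while
$H_{11}$ and $H_{22}$ are the two inward unit normals.
\item[\textbullet] The corresponding operators are $2f_i\partial_i+f_{ii}$ for
$i=1,2$, with no summation.
\item[\textbullet] After division by $2f_i$, their commutator is multiplication by
the function $\frac12\partial_1\partial_2\log|f_2/f_1|$.
\end{itemize}
The commutator vanishes exactly when $f$ is locally of the form
$\phi(\phi_1(u^1)+\phi_2(u^2))$. For every other $f$ the MLE is dominated.

\subsection{Example: two Poisson counts}

This example gives an independent check of Theorem \ref{thm:risk}.
\begin{itemize}
\item[\textbullet] Statistical model: independent Poisson counts with means $u$
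and $1-u$, and $f=u$. Put $n=N(X_1+X_2)$, so that $\hat u=NX_1/n$. Take
$T^0=\hat u$.
\item[\textbullet] Competitor: $T=\hat u+N^{-1}a(\hat u)(n/N-1)$. It has $C=0$ and
$A=a(u)(1,1)$.
\item[\textbullet] Entities, with primes denoting $\diff/\diff u$: we have
$g=1/(u(1-u))$, $m_{11}=0$, $\langle H,A\rangle=-ag$ and
$\langle K,A\rangle=ag'$. Formula (\ref{eq:risk}) gives
\[
\Delta=a^2-2u(1-u)a'.
\]
\item[\textbullet] Direct calculation: given $n$, the count $NX_1$ is binomial. To
leading order the added term has variance $N^{-3}a^2$. Its covariance with
$\hat u$ is $N^{-1}u(1-u)a'\,E[(n/N-1)/n]$, which is $-N^{-3}u(1-u)a'$ to leading
order. The two results agree.
\end{itemize}
The integral in Theorem \ref{thm:one} is $\int\diff u/(u(1-u))$. So the MLE is
admissible here, although it is not third-order efficient.

\section{Discussion}

Lowering the degree of the estimating equations need not cost anything at third
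order, and for a generic model of codimension at least two it can bring a gain.
The reduction is not neutral, however. By Theorem \ref{thm:any}, equivalent forms
of the likelihood equations can lead to arbitrarily large excess risk as well as
to negative excess risk. Formulas (\ref{eq:cubic}) and (\ref{eq:risk}) allow a
proposed form to be assessed before any equation is solved.

The comparisons are between coefficients of asymptotic expansions. Where
$\Delta(u)<0$ the risk is smaller for all large $N$, but we make no claim for a
fixed sample size, and in the first example the gain is numerically small. Nor
have we bounded the degree of the reduced equations in the data, which the
factor $\mu^2$ increases.

For $p\ge2$, case (a) of Theorem \ref{thm:alt} is only a local statement. Global
admissibility then depends on whether the local priors fit together and on their
behaviour at the boundary. We have settled this only for $p=1$.

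\appendix

\section{Proof of Lemma \ref{lem:var}}

By linearity and the uniformity of the bounds below, we may treat $T$ as a single
smooth function $t(X)$. Let $p_\eta$ be the density of the sample, and for a
multi-index $\alpha$ put $U_\alpha=\partial_\eta^\alpha p_\eta/p_\eta$. This is a
polynomial in $X$ with leading term $(N\Sigma^{-1}X)^\alpha$, and
$E[tU_\alpha]=\partial^\alpha F$. The inner products $E[U_\alpha U_{\alpha'}]$ are
the derivatives at $s=s'=0$ of
\[
E_\eta\big[p_{\eta+s}\,p_{\eta+s'}/p_\eta^2\big]=e^{N\phi(s,s')},
\]
where, with $\theta_s=\theta(\eta+s)$,
\[
\phi(s,s')=\psi(\theta_s+\theta_{s'}-\theta)-\psi(\theta_s)-\psi(\theta_{s'})
+\psi(\theta).
\]
The function $\phi$ is symmetric, $\phi(s,0)=0$, and its gradient in $s'$ at
$(s,0)$ is exactly $\Sigma^{-1}s$. Thus $\phi$ is $s\cdot\Sigma^{-1}s'$ plus terms
of degree at least two in each of $s$ and $s'$.

Let $G$ be the Gram matrix of the $N^{-|\alpha|/2}U_\alpha$ with
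$1\le|\alpha|\le3$, divided into blocks by degree. Let $G^0$ be the block diagonal
matrix which would arise from $\phi=s\cdot\Sigma^{-1}s'$. Expanding $e^{N\phi}$
gives
\begin{gather*}
G_{11}=G^0_{11},\qquad G_{12}=0,\qquad G_{13}=0,\qquad G_{22}=G^0_{22}+N^{-1}G',\\
G_{23}=O(N^{-3/2}),\qquad G_{33}=G^0_{33}+O(N^{-1}),
\end{gather*}
with $G'$ independent of $N$. In particular $\|U_\alpha\|_2=O(N^{|\alpha|/2})$.

If $t$ is a polynomial, the formula for moments in terms of cumulants expresses
$F$ as a polynomial in $N^{-1}$. The coefficient of $N^{-j}$ is a fixed
differential operator of order at most $2j$ applied to $t$, and for $j=1$ it is
$\frac12\tr D^2t$. For general $t$, subtract the Taylor polynomial of degree eight
at the true $\eta$. The remainder has $L^2$ norm $O(N^{-9/2})$. By the
Cauchy--Schwarz inequality it contributes $O(N^{-3})$ to each $\partial^\alpha F$
with $|\alpha|\le3$. This proves the expansion of $F$ and of its derivatives.

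The $U_\alpha$ with $|\alpha|\le3$ span the polynomials of degree at most three.
The squared $L^2$ distance from $t$ to this space is $O(N^{-4})$, by Taylor's
theorem. So
\[
\mathrm{Var}\,t=y^\top G^{-1}y+O(N^{-4}),\qquad
y_\alpha=N^{-|\alpha|/2}\partial^\alpha F .
\]
The matrix $G^0$ contributes $\sum_{j=1}^3|D^jF|^2/(j!\,N^j)$. The correction to
$G_{22}$ contributes $N^{-3}Q(D^2F)+O(N^{-4})$. The block $G_{23}$ and the
correction to $G_{33}$ contribute $O(N^{-4})$. \qed

\section{Proof of Theorem \ref{thm:generic}(ii)}

Let $\mathcal O$ be the ring of analytic functions of $(u,y,\partial y)$, where
$(u,y)$ ranges over the coordinate domain and $\partial y$ over $\R^{pq}$. It is
an integral domain.

Suppose that (\ref{eq:prior}) has a local solution $\pi=e^\phi$. This means that
\[
W+2H_{ab}f^ag^{bc}\phi_c=0 .
\]
Third derivatives of $y$ enter only through the term
$g^{1a}g^{bc}\theta_{abc}^\perp$ of $W$. The normal projections of the vectors
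$\partial\theta/\partial y^1,\dots,\partial\theta/\partial y^q$ form a basis of
$\Nor_u$. In this basis the equation becomes
\[
g^{1a}g^{bc}\,y_{abc}=\Phi ,
\]
where the $q$ components of $\Phi$ are polynomials over $\mathcal O$ in the second
derivatives of $y$ and the first derivatives of $\phi$. These polynomials do not
depend on the model. The coefficient of $y_{111}$ is $(g^{11})^2>0$, so the
equation can be solved for $y_{111}$.

Differentiate repeatedly, and use induction on $|\alpha|$ and then on $\alpha_1$.
Each component of $\partial^\alpha y$ with $2\le|\alpha|\le r$ becomes a fixed
polynomial over $\mathcal O$ in two sets of quantities: the derivatives of $\phi$
of order at most $r$, and the derivatives $\partial^{\alpha'}y$ with
$2\le|\alpha'|\le r$ and $\alpha'_1\le2$. We obtain
\[
q\binom{p+r}{p}-q(p+1)\quad\text{polynomials in at most}\quad
\binom{p+r}{p}+3q\binom{p-1+r}{p-1}
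\]
indeterminates. Since $q\ge2$, the first number exceeds the second for large $r$.
The polynomials are then algebraically dependent over the field of fractions of
$\mathcal O$.

Clearing denominators gives a non-zero polynomial $\Psi$ over $\mathcal O$ in the
derivatives of $y$ of orders $2,\dots,r$. It vanishes at every point near which
(\ref{eq:prior}) has a positive solution. In case (a) such points are dense, so
$\Psi$ vanishes identically on the model. \qed

\begin{thebibliography}{99}

\bibitem{amari}
Amari, S., ``Differential-geometrical methods in statistics'', Springer, 1985.

\bibitem{bhat}
Bhattacharyya, A., ``On some analogues of the amount of information and their use
in statistical estimation'', {\it Sankhy\=a}, vol.~8, pp.~1--14, 1946.

\bibitem{brown}
Brown, L.D., ``Admissible estimators, recurrent diffusions, and insoluble boundary
value problems'', {\it Ann. Math. Statist.}, vol.~42, pp.~855--903, 1971.

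\bibitem{efron}
Efron, B., ``Defining the curvature of a statistical problem (with applications to
second order efficiency)'', {\it Ann. Statist.}, vol.~3, pp.~1189--1242, 1975.

\bibitem{gs81}
Ghosh, J.K. and Sinha, B.K., ``A necessary and sufficient condition for second
order admissibility with applications to Berkson's bioassay problem'',
{\it Ann. Statist.}, vol.~9, pp.~1334--1338, 1981.

\bibitem{gs82}
Ghosh, J.K. and Sinha, B.K., ``Third order efficiency of the MLE -- a
counterexample'', {\it Calcutta Statist. Assoc. Bull.}, vol.~31, 1982.

\bibitem{gsub}
Ghosh, J.K. and Subramanyam, K., ``Second order efficiency of maximum likelihood
estimators'', {\it Sankhy\=a A}, vol.~36, pp.~325--358, 1974.

\bibitem{gromov}
Gromov, M., ``Partial differential relations'', Springer, 1986.

\bibitem{hahn}
Hahn, J., Hughes, D.W., Kuersteiner, G. and Newey, W.K., ``Efficient bias
correction for cross-section and panel data'', arXiv:2207.09943.

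\bibitem{johnson}
Johnson, R.A., ``Asymptotic expansions associated with posterior distributions'',
{\it Ann. Math. Statist.}, vol.~41, pp.~851--864, 1970.

\bibitem{kano97}
Kano, Y., ``Beyond third-order efficiency'', {\it Sankhy\=a A}, vol.~59, 1997.

\bibitem{kano98}
Kano, Y., ``More higher-order efficiency: concentration probability'',
{\it J. Multivariate Anal.}, vol.~67, 1998.

\bibitem{kw}
Kobayashi, K. and Wynn, H.P., ``Computational algebraic methods in efficient
estimation'', arXiv:1310.6515, 2013.

\bibitem{rao}
Rao, C.R., ``Asymptotic efficiency and limiting information'',
{\it Proc. Fourth Berkeley Symp.}, vol.~1, pp.~531--545, 1961.

\end{thebibliography}
\end{document}
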